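\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}
\def\cH{\mathcal{H}}
\def\cZ{\mathcal{Z}}
\def\cC{\mathcal{C}}
\def\cN{\mathcal{N}}
\def\eps{\varepsilon}
\newcommand{\dd}[2]{\langle #1,#2\rangle}

\title{Learning with Multiple Objectives without Uniform Convergence:\\
The Price of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether keeping $m$ expected losses below prescribed levels takes more samples than
minimizing a weighted sum of them. Existing results say that it essentially does not, but they
rely on uniform convergence or on convex Lipschitz losses. We study the question for arbitrary
bounded losses. Suppose that every weighted sum can be learned to accuracy $\eps$ from $n$
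samples. A primal-dual method with fresh data in each round meets all the levels up to $2\eps$
with $O(n\eps^{-2}\log m)$ samples. Our main result is that this is optimal, up to a constant
and among all algorithms, once $m$ is at least a fixed polynomial in $n/\eps$. For fewer
constraints we show that data can be reused, and that $O(n/\eps+m\eps^{-2}\log(1/\eps))$ samples
give accuracy $O(\eps)$. At fixed accuracy, the worst-case price of constraints is bounded if
and only if $m=O(n)$, even for proper learning.
\end{abstract}

\section{Introduction}
Learning under constraints and learning without uniform convergence each have a substantial
theory, but little is known about problems that involve both. In a constrained problem, the
learner sees i.i.d.\ samples and must keep each of $m$ expected losses below a given level. The
message of the literature is that this is statistically about as easy as minimizing one
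loss~\cite{agarwal,pacc,chamon,sukenik,rahimi}. These results assume that empirical losses
converge uniformly over the class. Many problems, however, can be learned although uniform
convergence fails or is far slower than learning. Here are three examples.

\par\textbf{Multiclass Prediction with Group Constraints.} A classifier must have small error on
each of $m$ groups. With many labels, empirical risk minimization can fail on a learnable class,
and the learner may have to predict from outside the class~\cite{daniely,brukhim}.

\par\textbf{Robust Classification.} One bounds the clean error together with the error under
several kinds of attack. The robust loss of a VC class is learnable, but it need not converge
uniformly~\cite{montasser}.

\par\textbf{Convex Programs in High Dimension.} Convex Lipschitz losses on a Euclidean ball can
be learned at a dimension-free rate, which uniform convergence does not have~\cite{ssss}.

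For the last example, Mahdavi, Yang and Jin~\cite{myj} found a way around the difficulty. They
never estimate the feasible set. Instead they update a solution and bounded Lagrange multipliers
on fresh samples, so that martingale concentration takes the place of uniform convergence. The
dual half of this argument does not use convexity, and the primal step can be replaced by any
learner for weighted sums of the losses. This suggests the following question, which the works
above leave open.
\begin{quote}
\emph{If every weighted sum of the losses can be learned from $n$ samples, how many samples are
needed to meet all the levels?}
\end{quote}

The primal-dual method pays for a new training set in each of $O(\eps^{-2}\log m)$ rounds
(Theorem~\ref{thm:fresh}). This looks wasteful. A similar factor in multi-distribution learning
of VC classes was the subject of an open problem~\cite{awasthi} and was later
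removed~\cite{zhang,peng}. We prove that for general losses it cannot be removed: with
polynomially many constraints, the method is optimal up to a constant
(Theorem~\ref{thm:lower}). We also give a variant that reuses data and is cheaper when there are
few constraints (Theorem~\ref{thm:pool}), and we show that the price becomes unbounded exactly
when $m/n$ does (Theorem~\ref{thm:proper}).

Our contribution lies in Theorems~\ref{thm:pool}--\ref{thm:proper}. Theorem~\ref{thm:fresh}
combines the argument of~\cite{myj} with a standard multiplicative weights
reduction~\cite{chen,agarwal,haghtalab}. Among upper bounds, the closest work is that of Cotter
et al.~\cite{cotter}, who give the two players separate data sets and cover the multipliers by a
net. Their feasibility guarantee is free of model complexity, but their optimality guarantee
still contains the generalization error on the training set. Among lower bounds, the closest is
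that of Klein and Young~\cite{klein}, who show that Lagrangian methods need
$\Omega(\eps^{-2}\log m)$ oracle calls. That result does not bound the number of samples, since
all calls could share one data set. We know of no earlier sample lower bound for this question
that exceeds the order $n+\eps^{-2}\log m$.

\par\textbf{Outline.} Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:reduce}
examines two simple reductions. Section~\ref{sec:main} states the algorithm and the four
theorems and then proves them. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation} We write $[m]=\{1,\dots,m\}$, and $\Delta_m$ is the probability simplex. A
\emph{mixture} is a finitely supported distribution over hypotheses, and its loss is the average
of their losses. All maps are assumed measurable. The instances in our lower bounds are finite.

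\paragraph{Statement of the Problem} A learning problem consists of a sample space $\cZ$, an
output space $\cH$, a reference class $\cH_0\subseteq\cH$, and $m\ge2$ losses
$\ell_i:\cH\times\cZ\to[0,1]$. It is \emph{proper} if $\cH_0=\cH$. For a distribution $P$ on
$\cZ$ and $\lambda\in\Delta_m$, put
\[
F_i(h)=\E_{z\sim P}\,\ell_i(h,z),\qquad \ell_\lambda=\sum_i\lambda_i\ell_i,\qquad
F_\lambda=\sum_i\lambda_iF_i .
\]
The \emph{unconstrained complexity} $n(\eps)$ is the least $n$ such that, for every
$\lambda\in\Delta_m$, some possibly randomized rule $A_\lambda:\cZ^n\to\cH$ satisfies
\begin{equation}\label{eq:learner}
\E_{S\sim P^n}F_\lambda(A_\lambda(S))\le\inf_{h\in\cH_0}F_\lambda(h)+\eps
\qquad\text{for every }P.
\end{equation}
Levels $\gamma\in[0,1]^m$ are \emph{attainable} under $P$ if some mixture $\mu$ over $\cH_0$ has
$F_i(\mu)\le\gamma_i$ for all $i$. The \emph{constrained complexity} $N(\eps)$ is the least $N$
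for which some rule, given $\gamma$ and $N$ samples from any $P$ under which $\gamma$ is
attainable, returns with probability at least $9/10$ a mixture $Q$ over $\cH$ with
\[
F_i(Q)\le\gamma_i+\eps\qquad\text{for all }i\in[m].
\]
There is no restriction on computation. Our goal is to compare $N$ with $n$.

\section{Two Reductions and their Limitations}\label{sec:reduce}
\subsection{Learning the Objectives Separately}
It is not enough that each loss is learnable. Take a $0$-$1$ loss $\ell$ on a class $\cH'$ that
cannot be learned even when some member has risk zero. Set $\ell_1=\ell_2=\ell$ on $\cH'$, and
add two hypotheses with constant loss vectors $(0,1)$ and $(1,0)$. Each loss can now be
minimized without data. But a mixture that meets the levels $(0,0)$ up to $\eps$ has weight at
least $1-2\eps$ on $\cH'$, and so it learns $\ell$. The right baseline consists of all weighted
sums.

\begin{prop}
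$N(\eps)$ is finite for every $\eps>0$ if and only if $n(\eps)$ is finite for every $\eps>0$.
\end{prop}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:fresh}. For necessity, fix $\lambda$ and let $1/\eps$
be an integer. Some point $\gamma$ of the grid $\{0,\eps,\dots,1\}^m$ is attainable and has
$\dd{\lambda}{\gamma}\le\inf_{\cH_0}F_\lambda+2\eps$. Run the constrained rule
$\lceil\ln(1/\eps)\rceil$ times for each grid point, on fresh samples. With probability at least
$1-\eps$, some output has $F_\lambda\le\inf_{\cH_0}F_\lambda+3\eps$. A validation sample of size
depending only on $m$ and $\eps$ selects an output within $\eps$ of the best in expectation.
Drawing a hypothesis from it shows that $n(5\eps)$ is finite.
\end{proof}

\subsection{Solving the Empirical Problem}
Suppose that $n_{\rm uc}$ samples make the expected uniform deviation of each loss at most
$\eps$. By McDiarmid's inequality and a union bound, solving the empirical problem with slightly
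relaxed levels gives accuracy $O(\eps)$ from $O(n_{\rm uc}+\eps^{-2}\log m)$ samples. The cost of
the constraints is then additive. However, $n_{\rm uc}$ can be infinite while $n(\eps)$ is small.

One could instead run the rules $A_\lambda$ on a single sample and tune $\lambda$. But
\eqref{eq:learner} concerns a weight vector chosen before the sample is drawn, and a tuned
vector depends on the sample. Our lower bounds show that this obstacle is real.

\section{A Primal-Dual Algorithm and its Optimality}\label{sec:main}
Algorithm~\ref{alg} plays the game with payoff $\sum_i\lambda_i(F_i(h)-\gamma_i)$. As
in~\cite{myj}, the dual player learns about the constraints from one fresh sample per round. The
primal player calls the rules of \eqref{eq:learner}, either on fresh data or on a resample from
a fixed pool. Throughout, $n\ge\max\{1,n(\eps)\}$ and $\eps,\delta\in(0,1/2]$.

\begin{algorithm}[t]
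\caption{Primal-Dual Learning with Multiple Objectives}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{INPUT}: levels $\gamma$, rules $A_\lambda$, and in pooled mode a pool of $N_0$
samples
\STATE $T=\lceil8\eps^{-2}\ln(3m/\delta)\rceil$, \ $\eta=\sqrt{2\ln(m)/T}$, \
$\lambda_1=(1/m,\dots,1/m)$
\FOR{$t=1,\dots,T$}
\STATE \emph{Fresh mode:} let $h_t$ be the output of $A_{\lambda_t}$ on $n$ new samples
\STATE \emph{Pooled mode:} round $\lambda_t$ to $\lambda'_t$ in a fixed $\eps$-net of $\Delta_m$
in the $1$-norm, and let $h_t$ be the output of $A_{\lambda'_t}$ on $n$ points drawn from the
pool with replacement
\STATE Draw a new sample $z_t$ and set $g_{t,i}=\ell_i(h_t,z_t)-\gamma_i$
\STATE Set $\lambda_{t+1,i}\propto\lambda_{t,i}\exp(\eta g_{t,i})$
\ENDFOR
\STATE Return the uniform mixture $Q$ of $h_1,\dots,h_T$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:fresh}
If $\gamma$ is attainable, then in fresh mode $\max_i(F_i(Q)-\gamma_i)\le2\eps$ with probability
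at least $1-\delta$. Hence $N(2\eps)=O(n\eps^{-2}\log m)$.
\end{thm}

\begin{thm}\label{thm:pool}
If $\gamma$ is attainable and
\[
N_0\ge\max\Big\{\frac n\eps,\ \frac{m\ln(3/\eps)+\ln(4/\delta)}{2\eps^2}\Big\},
\]
then in pooled mode $\max_i(F_i(Q)-\gamma_i)\le6\eps$ with probability at least $1-\delta$.
Hence $N(6\eps)=O(n/\eps+m\eps^{-2}\log(1/\eps))$.
\end{thm}

Our main result is that Theorem~\ref{thm:fresh} cannot be improved for polynomially large $m$,
even by giving up an arbitrary constant factor in accuracy.

\begin{thm}\label{thm:lower}
There is an absolute constant $C_0$, and for each $R\ge1$ a constant $c_R>0$, with the following
property. For all $\eps\le1/(400R)$, $n\ge1/c_R$ and $m\ge(n/\eps)^{C_0}$, there is a finite
problem with $m$ losses such that
\[
n(\eps)\le n\qquad\text{and}\qquad N(R\eps)\ge c_R\,\frac{n\ln m}{\eps^2}.
\]
\end{thm}

These problems have $\cH_0\ne\cH$. For proper problems we obtain an unbounded gap, with a number
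of constraints that is only linear in $n$.

\begin{thm}\label{thm:proper}
For all $\eps\le1/400$ and $R\ge1$ there is a constant $C$ such that, for all $n\ge C$ and
$m\ge Cn$, some finite proper problem with $m$ losses has $n(\eps)\le n$ and $N(1/400)\ge Rn$.
\end{thm}

\begin{remark}
For $m\ge(n/\eps)^{C_0}$, the worst case of $N(2\eps)$ over problems with $n(\eps)\le n$ is thus
$\Theta(n\eps^{-2}\log m)$. Next, fix $\eps\le1/2400$ and let $n\to\infty$. By
Theorems~\ref{thm:pool} and~\ref{thm:proper}, the worst case of $N(6\eps)/n$ stays bounded if and
only if $m/n$ does, with or without properness. In both lower bounds a single hypothesis attains
the levels.
\end{remark}

\subsection{Convergence Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:fresh}]
Since $g_t\in[-1,1]^m$, the regret bound for exponential weights~\cite{cbl} gives
\[
\max_i\sum_tg_{t,i}\le\sum_t\dd{\lambda_t}{g_t}+\sqrt{2T\ln m}.
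\]
Let $e_t$ be the conditional mean of $\dd{\lambda_t}{g_t}$ given everything before round $t$.
The sequences $\dd{\lambda_t}{g_t}-e_t$ and $F_i(h_t)-\gamma_i-g_{t,i}$, $i\in[m]$, are
martingale differences with conditional range at most one. By the Azuma--Hoeffding inequality,
with probability at least $1-\delta/2$ all $m+1$ sums are at most $\sqrt{T\ln(3m/\delta)/2}$. On
this event,
\begin{equation}\label{eq:dual}
\max_i\,(F_i(Q)-\gamma_i)\le\frac1T\sum_te_t+2\sqrt{\frac{2\ln(3m/\delta)}T}
\le\frac1T\sum_te_t+\eps .
\end{equation}
Attainability gives $\inf_{\cH_0}F_\lambda\le\dd\lambda\gamma$ for every $\lambda$. In fresh
mode, \eqref{eq:learner} therefore gives $e_t\le\eps$.
\end{proof}

The next proof applies a learner to the empirical distribution, as in~\cite{ssss}, and averages
hold-out errors by Jensen's inequality, as in~\cite{bkl}.

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
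The net can be chosen with at most $(3/\eps)^m$ points. Fix one of them, $\lambda$, and a
mixture $\mu$ that attains $\gamma$. Let $x_1,\dots,x_{N_0}$ be the pool and $\widehat F_\lambda$
its empirical risk. Let $J$ be the $n$ resampled indices and $h_J$ the output of $A_\lambda$.
The expectation $\E_J$ includes the internal randomness of $A_\lambda$. Applying
\eqref{eq:learner} to the empirical distribution gives, for every pool,
\[
\E_J\widehat F_\lambda(h_J)\le\widehat F_\lambda(\mu)+\eps .
\]
Moreover $F_\lambda(h_J)-\widehat F_\lambda(h_J)\le D_J+n/N_0$, where
\[
D_J=\frac1{N_0}\sum_{j\notin J}\big(F_\lambda(h_J)-\ell_\lambda(h_J,x_j)\big).
\]
Given $J$ and the internal randomness, $h_J$ is independent of the points outside $J$. So
Hoeffding's lemma gives $\E e^{\theta D_J}\le e^{\theta^2/(8N_0)}$ for all $\theta$, where the
expectation is over the pool. By Jensen's inequality the same bound holds for $\E_JD_J$. Hence
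each of the events $\E_JD_J>\eps$ and $\widehat F_\lambda(\mu)>F_\lambda(\mu)+\eps$ has
probability at most $e^{-2N_0\eps^2}$.

By a union bound, with probability at least $1-\delta/2$ the pool satisfies
$\E_JF_\lambda(h_J)\le\dd\lambda\gamma+4\eps$ for every net point. Condition on such a pool.
Rounding costs at most $\eps$, so $e_t\le5\eps$, and \eqref{eq:dual} finishes the proof.
\end{proof}

\subsection{Lower Bound Analysis}
In the hard problems, good hypotheses can be found only by building them from sample points.
Each point that is used leaves a random signature on the $m$ losses. A weight vector fixed in
advance detects few signatures, and the learner can treat those points separately. But for every
sample that is not too large, some weight vector detects the signatures of all its points at
once. We first construct the sample space, then the signatures, and then the losses.

\paragraph{The sample space.}
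We use a theorem of Januszkiewicz and \'Swi\k{a}tkowski~\cite{js}, in the form stated by Brukhim
et al.~\cite[Section 5]{brukhim}, who introduced it to learning theory.
\begin{quote}
\emph{For every $L\ge2$ there is a finite group $G$ with subgroups $G_1,\dots,G_L$ such that
$\bigcap_{j\ne i}G_j\not\subseteq G_i$ for each $i$, and such that the following graph has no
induced $4$-cycle. Its vertices are the cosets $gG_i$, and two distinct cosets are adjacent when
they intersect.}
\end{quote}
Let $V$ be the vertex set, and call $i$ the \emph{color} of $gG_i$. Let $\cN(y)$ consist of $y$
and its neighbors. Vertices of equal color are not adjacent, so a clique has at most $L$
vertices. Each set $\sigma(g)=\{gG_1,\dots,gG_L\}$ is a clique. Since there is no induced
$4$-cycle,
\begin{equation}\label{eq:c4}
\text{the common neighbors of two distinct non-adjacent vertices form a clique.}
\end{equation}

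It follows that an induced subgraph on $k$ vertices has at most $1+\binom k2$ maximal cliques
(cf.~\cite{farber}). Indeed, when a vertex $x$ is added, the count grows only through maximal
cliques $D\ni x$ for which $D\setminus\{x\}$ was not maximal before. Then some earlier vertex
$x'$, not adjacent to $x$, extends $D\setminus\{x\}$. By \eqref{eq:c4}, $D$ consists of $x$ and
the common neighbors of $x$ and $x'$, so $x'$ determines $D$.

\begin{lemma}\label{lem:hide}
Let $g$ be uniform in $G$, and condition on the vertices of $\sigma(g)$ of $k$ given colors.
Every vertex $y$ other than these $k$ satisfies
\[
\Pr(y\in\sigma(g))\le\tfrac12,\qquad \E\,|\cN(y)\cap\sigma(g)|\le\tfrac34L+k+1 .
\]
\end{lemma}
\begin{proof}
For an unrevealed color $i$, pick $s_i\in\bigcap_{j\ne i}G_j\setminus G_i$. The map
$g\mapsto gs_i$ preserves the conditional law. It changes the vertex of color $i$ and no other.
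Let $j$ be the color of $y$. If $j$ is revealed, then $y\notin\sigma(g)$. Otherwise the events
$gG_j=y$ and $gs_jG_j=y$ are disjoint and equally likely. This proves the first bound.

Let $i\ne j$ be unrevealed. The vertex $gG_j$ is a common neighbor of $gG_i$ and $gs_iG_i$. If
$y$ is one too, then $y=gG_j$ by \eqref{eq:c4}, because the two have the same color. Thus
\[
2\Pr(gG_i\in\cN(y))\le1+\Pr(y=gG_j)\le\tfrac32 .
\]
Summing over $i$, and counting each of the other colors as one, gives the second bound.
\end{proof}

\paragraph{The signatures.}
Fix $0<\eps\le\alpha\le1/400$, a number $\rho\ge4/\eps^2$ and integers $d,B\ge1$. Put
\[
\kappa=100\alpha,\qquad\beta=4\kappa,\qquad K=\frac{\ln\rho}{2\beta^2},\qquad
q=\Big\lceil\frac8{\eps^2}\ln\frac{30\rho}\eps\Big\rceil,\qquad r=\frac m\rho .
\]
Then $\eps\le\beta\le1$ and $1\le K\le q$. Assume that
\begin{equation}\label{eq:m}
m\ge100\,\rho^2\eps^{-2}\,qd\ln(eB).
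\end{equation}
A \emph{pattern} is a vector $a\in\{0,1,\dots,B\}^d$. For sets $M_1,\dots,M_d\subseteq[B]$, the
pattern $a^M$ is obtained by replacing each $a_c\notin M_c$ by $0$.

\begin{lemma}\label{lem:sign}
There is a map $v$ from patterns to $[-1,1]^m$ with $v(0)=0$ and the following properties.\begin{enumerate}
\item[(i)] For every $w\in[0,1/r]^m$ with $\sum_iw_i\le1$, there are sets $M_c$ of size at most
$q$ such that $|\dd w{v(a)-v(a^M)}|\le\eps$ for all $a$.
\item[(ii)] For every $U\subseteq[d]\times[B]$ with $|U|\le Kd$, there is $\lambda\in\Delta_m$
with $\max_i\lambda_i\le1/r$ such that, for all $a$,
\[
\dd\lambda{v(a)}\ge\frac\kappa d\,\big|\{c:(c,a_c)\in U\}\big|-\eps .
\]
\end{enumerate}
\end{lemma}
Part (i) is a greedy argument in the spirit of weak regularity~\cite{fk}. Part (ii) plays the
role of the random matrix in~\cite{klein}.

\begin{proof}
Take independent uniform signs $\phi_i(c,b)$ for $i\in[m]$, $c\in[d]$ and $b\in[B]$. Set
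$\phi_i(c,0)=0$ and
\[
v_i(a)=\frac12\,\mathrm{Im}\prod_{c=1}^d\Big(1+\sqrt{-1}\;\frac{\phi_i(c,a_c)}{\sqrt d}\Big).
\]
Then $v(0)=0$ and $|v_i(a)|\le\frac12(1+1/d)^{d/2}<1$. The conditional mean of $v_i(a)$, given
the signs $\phi_i(c,b)$ with $b\in M_c$, is $v_i(a^M)$. We show that each property fails with
probability less than $1/2$.

(i) Fix patterns $a^1,\dots,a^q$ and signs $\tau_1,\dots,\tau_q$. Let $M(k)_c$ be the set of
nonzero entries among $a^1_c,\dots,a^{k-1}_c$, and define
\[
X_i=\frac1q\sum_{k=1}^q\tau_k\Big(v_i(a^k)-v_i\big((a^k)^{M(k)}\big)\Big).
\]
The summands are martingale differences with conditional range at most two. Hence
$\Pr(X_i>\eps/2)\le e^{-q\eps^2/8}\le\eps/(30\rho)$. The $X_i$ are independent, so by the
Chernoff bound the probability that at least $r\eps/4$ of them exceed $\eps/2$ is at most
$(4e/30)^{r\eps/4}\le e^{-r\eps/4}$. There are at most $(eB)^{2qd}$ choices of patterns and
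signs, while $r\eps/4\ge25qd\ln(eB)$ by \eqref{eq:m}. So with probability more than $1/2$, every
choice has fewer than $r\eps/4$ such coordinates. Since $X_i\le2$, every $w$ as in (i) then has
\[
\dd wX\le\frac\eps2+\frac2r\cdot\frac{r\eps}4=\eps .
\]
Given $w$, start with empty sets $M_c$. While some pattern violates (i), add its nonzero entries
to the corresponding sets. If this lasted $q$ steps, the violating patterns with suitable signs
would give $\dd wX>\eps$. So it stops earlier, and (i) holds.

(ii) Fix $U$ and let $f_i=\prod_{(c,b)\in U}(1+\beta\phi_i(c,b)/\sqrt d)$. Then $f_i\ge0$,
$\E f_i=1$ and $\E f_i^2\le e^{\beta^2K}=\sqrt\rho$. With $j=|\{c:(c,a_c)\in U\}|$,
\[
\E[f_iv_i(a)]=\frac12\,\mathrm{Im}\Big(1+\sqrt{-1}\,\frac\beta d\Big)^j
\ge\frac12\sin\Big(j\arctan\frac\beta d\Big)\ge\frac{\beta j}{4d}=\frac{\kappa j}d .
\]
Here we used $\sin x\ge5x/6$ and $\arctan x\ge2x/3$ on $[0,1]$. Let $f'_i=\min\{f_i,\rho/2\}$.
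Since $f_i-f'_i\le f_i^2/(2\rho)$, we have $\E(f_i-f_i')\le\eps/4$.

Put $w_i=f_i'/m$. By Hoeffding's inequality, each of the sums $\sum_iw_i$ and $\dd w{v(a)}$
differs from its mean by more than $\eps/8$ with probability at most
$2e^{-m\eps^2/(32\rho^2)}\le2(eB)^{-3qd}$. There are at most $(eB)^{Kd}$ sets $U$, and so at most
$2(eB)^{2qd}$ such sums. With probability more than $1/2$, none of them deviates that much. In
that case $|\sum_iw_i-1|\le3\eps/8$, and $\lambda=w/\sum_iw_i$ has $\lambda_i\le\rho/m=1/r$ and
$\|\lambda-w\|_1\le3\eps/8$. Consequently
$\dd\lambda{v(a)}\ge\kappa j/d-\eps/4-\eps/8-3\eps/8$.
\end{proof}

\paragraph{The losses.}
Take the graph with $L=20(q+1)$ colors and let $\cZ=[d]\times V$. We call the first coordinate
of a sample its \emph{block}. We define two versions of the problem, each with a labeling
$\pi:V\to[B]$ and a family $\cC$ of subsets of $V$.
\begin{itemize}
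\item \emph{Version I.} The label of a vertex is its color, so $B=L$. The family $\cC$ consists
of all cliques and all unions of at most $q$ color classes.
\item \emph{Version II.} The labeling is a bijection, so $B=|V|$. The family $\cC$ consists of
all cliques, including the empty one.
\end{itemize}
An \emph{option} is either a vertex $y$, which covers $\cN(y)$ and has label $\pi(y)$, or a set
in $\cC$, which covers itself and has label $0$. A hypothesis is $h=(o_1,\dots,o_d,I)$, with one
option per block and a set $I\subseteq[m]$ of size at most $r$. The labels of its options form a
pattern $a=a(h)$. In Version I, $\cH_0$ consists of the hypotheses whose options are all cliques
from $\cC$. In Version II, $\cH_0=\cH$. The losses are
\[
\ell_i(h,(c,z))=\kappa\,\mathbf 1[o_c\text{ does not cover }z]+u_i(h),
\]
where
\[
u_i(h)=v_i(a)-(1+v_i(a))\mathbf 1[i\in I]+\frac1r\sum_{j\in I}(1+v_j(a)).
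\]
They lie in $[-1,4]$, and we rescale them at the end. For $\lambda\in\Delta_m$,
\begin{equation}\label{eq:trunc}
\dd\lambda{u(h)}=\dd\lambda{v(a)}+\sum_{i\in I}\Big(\frac1r-\lambda_i\Big)(1+v_i(a))
\ge\dd{w}{v(a)}-\sum_i\Big(\lambda_i-\frac1r\Big)_+,
\end{equation}
where $w_i=\min\{\lambda_i,1/r\}$. Equality holds for the admissible set
$I_\lambda=\{i:\lambda_i>1/r\}$.

\begin{lemma}\label{lem:easy}
Let $s=\lceil\kappa/\eps\rceil$. Let $\Lambda=\ln(2s+1)$ in Version I, and
$\Lambda=\ln L+2\ln(1+q+2s)$ in Version II. For every $\lambda$, there is a rule with expected
excess risk at most $4\eps$ under every $P$ that uses $2ds+\lceil ds^2\Lambda\rceil$ samples.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:sign}(i) to the vector $w$ of \eqref{eq:trunc}. Call a vertex \emph{heavy}
in block $c$ if its label is in $M_c$, and \emph{light} otherwise. Draw two batches of $ds$
samples. Let $W_c$ consist of the sampled vertices of block $c$ and its heavy vertices. The
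candidate options for this block are as follows.
\begin{itemize}
\item In Version I, they are the sampled vertices and the set of all heavy vertices.
\item In Version II, they are the vertices of $W_c$, the common neighbors of non-adjacent pairs
in $W_c$, and the maximal cliques of the subgraph of heavy vertices. By \eqref{eq:c4} and the
clique count, there are at most $L(1+|W_c|)^2$ of them.
\end{itemize}
By concavity of the logarithm, at most $e^{d\Lambda}$ hypotheses have $I=I_\lambda$ and a
candidate option in every block. The rule minimizes the empirical risk among them on
$\lceil ds^2\Lambda\rceil$ further samples. The random part of the loss has range $\kappa$, so
the expected excess risk within this finite class is at most $\kappa/s\le\eps$.

Let $h^*=(o_1^*,\dots,o_d^*,I^*)$ minimize $F_\lambda$ over $\cH_0$, and let $D_c$ be the set
covered by $o_c^*$. We build a member $h'$ of the finite class, block by block. If $o_c^*$ is a
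heavy vertex, it is a candidate, and we keep it. If $D_c\cap W_c$ is not a clique, then $o^*_c$
is a vertex and a common neighbor of a non-adjacent pair in $W_c$, and we keep it. Both
situations occur only in Version II. Otherwise $D_c\cap W_c$ is a clique, and there are two
cases.
\begin{enumerate}
\item[(a)] The first batch contains a light vertex of $D_c$ in block $c$. Take the first such
vertex $y$. The part of $D_c$ left uncovered is $D_c\setminus\cN(y)$, a set determined by the
first batch. The second batch misses it, because $D_c\cap W_c$ is a clique containing $y$.
\item[(b)] The first batch contains no such vertex. Take a candidate set containing all heavy
vertices of $D_c$, which exists because they form a clique. Only light vertices of $D_c$ are
left uncovered, and the first batch misses this fixed set.
\end{enumerate}
A set of mass $p$ that is independent of a batch is missed by it with probability $(1-p)^{ds}$,
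and $p(1-p)^{ds}\le1/(eds)$. Summing over both cases and all blocks, the expected mass covered
by $h^*$ but not by $h'$ is at most $1/s$. This costs at most $\kappa/s\le\eps$.

No replacement removes or introduces a heavy label, so $a(h')^M=a(h^*)^M$. By \eqref{eq:trunc}
and Lemma~\ref{lem:sign}(i), $\dd\lambda{u(h')}\le\dd\lambda{u(h^*)}+2\eps$. The three errors
add up to $4\eps$.
\end{proof}

\begin{lemma}\label{lem:hard}
In either version, for every rule that uses at most $Kd$ samples there is a distribution $P$
such that some $h\in\cH_0$ has $F_i(h)=0$ for all $i$, while the output $Q$ has
$\max_iF_i(Q)>9\alpha$ with probability at least $1/9$.
\end{lemma}
\begin{proof}
Draw $g_1,\dots,g_d$ independently and uniformly from $G$. Let $P$ be uniform on
$\{(c,z):z\in\sigma(g_c)\}$. The hypothesis $(\sigma(g_1),\dots,\sigma(g_d),\emptyset)$ belongs
to $\cH_0$ and has all risks equal to zero.

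Let $U$ consist of the pairs $(c,\pi(z))$ for the sampled points $(c,z)$, and take $\lambda$ from
Lemma~\ref{lem:sign}(ii). For a hypothesis $h$, set $Y_c(h)=1$ if $o_c$ is a vertex sampled in
block $c$. Otherwise let $Y_c(h)$ be the fraction of $\sigma(g_c)$ that $o_c$ does not cover. Put
$Y=d^{-1}\sum_cY_c\in[0,1]$. As $\lambda_i\le1/r$ for all $i$, \eqref{eq:trunc} and
Lemma~\ref{lem:sign}(ii) give
\begin{equation}\label{eq:Y}
F_\lambda(h)\ge\kappa Y(h)-\eps\qquad\text{for every }h\in\cH .
\end{equation}
By linearity the same holds for mixtures.

Condition on the sample and on the internal randomness of the rule, which fixes $Q$. The blocks
and colors of the sample are independent of $g_1,\dots,g_d$. So each $g_c$ has the conditional
law of Lemma~\ref{lem:hide}, with some number $k_c$ of revealed colors, and $\sum_ck_c\le Kd$.
By that lemma, an unsampled vertex covers at most $3L/4+k_c+1$ vertices of $\sigma(g_c)$ in
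expectation, and a clique covers at most $L/2+k_c$. A union of at most $q$ color classes covers
at most $q\le3L/4$. Therefore
\[
\E\,Y(Q)\ge\frac14-\frac{K+1}L\ge\frac15 .
\]
It follows that $Y(Q)>1/10$ with probability at least $1/9$. In that event \eqref{eq:Y} gives
$\max_iF_i(Q)\ge F_\lambda(Q)>10\alpha-\eps\ge9\alpha$. By averaging, some fixed choice of
$g_1,\dots,g_d$ has at least the same failure probability.
\end{proof}

Now replace each $\ell_i$ by $(\ell_i+1)/5\in[0,1]$, and use the levels $\gamma_i=1/5$. Under
\eqref{eq:m}, Lemmas~\ref{lem:easy} and~\ref{lem:hard} give
\begin{equation}\label{eq:final}
n(\eps)\le bd\quad\text{with}\quad b=2s+\lceil s^2\Lambda\rceil,\qquad\qquad N(\alpha)>Kd .
\end{equation}
For $n\ge b$ we take $d=\lfloor n/b\rfloor$. Then $n(\eps)\le n$ and $N(\alpha)>Kn/(2b)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use Version I with $\alpha=R\eps$ and $\rho=m^{1/3}$. Then $s=\lceil100R\rceil$, so $b$ depends
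only on $R$, and $K=\ln m/(6(400R\eps)^2)$. Thus \eqref{eq:final} gives the stated bound. It
remains to check the conditions. We have $B=O(q)$, $q=O(\eps^{-2}\ln m)$ and $d\le n$, so the
right side of \eqref{eq:m} is $O(m^{2/3}\eps^{-4}n\ln^2m)$. Both \eqref{eq:m} and
$\rho\ge4/\eps^2$ therefore hold for $m\ge(n/\eps)^{C_0}$, if $C_0$ is a large enough absolute
constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Use Version II with $\alpha=1/400$. For fixed $\eps$ and $\rho\to\infty$, we have
$K=\frac12\ln\rho$, whereas $q,L=O(\ln\rho)$ and hence $b=O(\ln\ln\rho)$. Fix
$\rho\ge4/\eps^2$ with $K\ge2Rb$. This fixes $q$, $L$ and $B$ independently of $n$ and $m$.
Since $d\le n$, condition \eqref{eq:m} holds whenever $m\ge Cn$, for a constant $C\ge b$
depending only on $\eps$ and $R$. Now \eqref{eq:final} gives $N(1/400)>Rn$.
\end{proof}

\subsection{Implementation Issues}
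Algorithm~\ref{alg} makes $O(\eps^{-2}\log(m/\delta))$ calls to the given rules and never
searches the class itself. If the levels are attainable with margin $2\eps$, or $6\eps$ in pooled
mode, then lowering them by that amount gives exact feasibility, as in~\cite{myj}. An objective
to be minimized can be treated as one more loss. Its level is then located by bisection, with
$O(\log(1/\eps))$ runs whose outputs are checked on fresh samples. The lower bounds also apply to
this formulation, since the objective may be constant.

\section{Conclusion and Open Questions}\label{sec:end}
For arbitrary bounded losses, constrained learning is possible exactly when the weighted sums
are learnable with a common sample size. Its cost is not additive in general. With polynomially
many constraints, the worst-case price is a factor $\Theta(\eps^{-2}\log m)$, and the primal-dual
method with fresh samples is optimal. At fixed accuracy, the price is bounded exactly when the
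number of constraints is at most proportional to the unconstrained sample size.

Two quantitative questions remain. We have not determined the optimal dependence on $\eps$ and
$m$ below the polynomial threshold of Theorem~\ref{thm:lower}. Also, the constant in
Theorem~\ref{thm:proper} depends on the size of the coset graph, so that theorem does not give
the rate at which the price grows for proper problems. It would be interesting to know whether
this rate is again $\eps^{-2}\log m$.

\end{document}
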